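# The Number of Plug-and-Play Decisions on a Measurement Fiber and of Their Switches across Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) reconstruction with a minimum mean-square error (MMSE) denoiser chooses among the signals consistent with the data by minimizing an induced energy. For separated Gaussian mixtures, Liang, Wen and Lu reduced this choice to one score per component, provided that some component fits the data. We determine how far such a description can be extended. For a mixture of $L$ Gaussians, the energies of maximum a posteriori (MAP) estimation and of regularization by denoising (RED) have at most $L$ deep wells. With $m<n$ measurements in fixed dimension $n\ge3$ and a common covariance, the largest number of deep wells of the PnP energy is $\Theta(L^{\min\{m+1,\lceil n/2\rceil\}})$. In our examples the global minimizer visits all the constructed wells as the noise level crosses any prescribed interval. If the dimension may grow, a single unobserved coordinate allows $4^{L/5}$ wells and jumps. Exponentially many wells remain when the truth is a component mean and the MAP and RED energies each have only one critical point. The order $L^{m+1}$ is attained by random means, and computing the PnP decision is NP-hard. For penalized inpainting, these effects can occur exactly when the effective prior weight is below the noise variance of the denoiser.

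## 1 Introduction

Plug-and-play (PnP) methods [1] and regularization by denoising (RED) [2] supply the prior of an inverse problem through a Gaussian denoiser. Suppose the denoiser is the minimum mean-square error (MMSE) denoiser $D_t$ of a prior $\pi$ at noise variance $t$. Then both methods have an energy. PnP uses the *induced energy* $R_t$, for which $D_t=\operatorname{prox}_{tR_t}$ [3]. RED and score-based methods use the *smoothed energy* $E_t=-\log(\pi*\mathcal N(0,tI))$. Maximum a posteriori (MAP) estimation uses $g=-\log\pi$.

Liang, Wen and Lu [4] compare these energies on the *measurement fiber* $S_y=\{u:Au=y\}$, where the data no longer influence the choice:

$$\min_{S_y}R_t,\qquad \min_{S_y}E_t,\qquad \min_{S_y}g. \tag{1.1}$$

For a separated mixture of $L$ Gaussians they obtain a short description. Each component compatible with the data carries one local decision, and explicit scores identify the global one [4, Thm. 4.10]. As $t$ grows, the PnP preference moves toward minimizers that retain more posterior variance [4, Thm. 3.2]. They also find two complications. PnP can select a *bridge*, that is, a blend of components [4, Ex. 4.4], and its choice can switch twice [4, Rem. 4.12].

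Both examples have two components. They leave open whether bridges add a few candidates to the list of modes or change the nature of the problem. This paper settles the question by counting. We count *deep wells*, regions enclosed by an energy barrier higher than $\log L$ (Definition 2.1). Table 1 summarizes the outcome. Here and below $A$ has rank $m<n$, and

$$r=\min\{m+1,\ \lceil n/2\rceil\}. \tag{1.2}$$

**Table 1.** Worst case over equal-weight mixtures of $L$ identical isotropic Gaussians in $\mathbb R^n$, $n\ge3$.

| | MAP and RED | PnP |
|---|---|---|
| deep wells, $n$ fixed | at most $L$ | $\Theta(L^r)$ |
| deep wells, $\dim\ker A=1$, $n$ free | at most $L$ | $2^{\Theta(L)}$ |
| jumps in $t$ of the leading-order decision, $n$ fixed | none | $\Omega(L^r)$ and $O(L^r\log^*L)$ |
| minimization to accuracy $\log L$ | $O(Ln)$ operations | NP-hard |

### Main results

*The number of wells.* On a fiber, the induced energy of any Gaussian mixture has $O(L^{m+1})$ deep wells, and it has $O(L^r)$ if the covariances agree (Theorem 3.2). The second bound is attained with equal weights and isotropic components, at every ratio of noise level to component width and at arbitrarily large separation (Theorem 4.1). The first bound is therefore attained whenever $m<n/2$.

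*The number of switches.* In the same examples, each constructed well contains the global minimizer for some noise levels in a prescribed interval. The variance-ordering law of [4] thus fixes the direction of switches but allows their number to be exponential in $L$. For the leading-order decision in fixed dimension, our count is optimal up to an iterated logarithm (Proposition 3.3).

*A threshold for the weight.* In the penalized problem with $AA^\top=I$ and effective weight $\alpha$, there are at most $L$ deep wells if $\alpha\ge t$. For every $\alpha<t$ the examples persist (Proposition 4.5).

*Consequences for recovery.* Exponentially many wells occur even under the hypotheses of [4, Thm. 4.10]. We construct a prior for which the truth is a component mean, one coordinate is unobserved, and the MAP and smoothed energies each have a single critical point. The induced energy has $2^{\Omega(L)}$ deep wells far from the truth (Theorem 5.1).

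*Random means and computation.* Narrow components with random means in high dimension give $\Theta(L^{m+1})$ deep wells (Theorem 6.1). Unless $\mathrm P=\mathrm{NP}$, no efficient rule can replace the scores of [4] once compatibility is dropped (Theorem 6.2).

### Relation to existing work

We start from the proximal-hull description of mixtures in [4]. Convergence theorems for PnP with MMSE denoisers give stationarity [5, 6], and [6] points out that this does not exclude poor critical points. We know of no earlier bound on the number of wells of the induced energy on a fiber.

A Gaussian mixture can have more modes than components [7, 8, 9]. That effect comes from overlap and disappears with separation, whereas the wells found here deepen with separation. Regularization paths of the support vector machine and the Lasso can have exponentially many bends [10, 11]. Those problems are convex, so their paths cross no barriers. Quadratic forms on a simplex can have exponentially many local minima [12].

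Several ideas in the proofs are borrowed.

- The exponent (1.2) also governs Betti numbers of Čech complexes, as shown by Edelsbrunner and Pach [13]. We take from them the device of placing small clusters at the vertices of a regular simplex.
- Deformed products of polytopes [14] and lines that cross $\Theta(L^{\lceil n/2\rceil})$ Delaunay simplices [15] are the closest antecedents for one-dimensional fibers. A crossing does not by itself create a well, and still less a global minimizer.
- Lemma 4.3 is a base-$M$ form of Yarotsky's sawtooth interpolation of the parabola [16], whose polyhedral form is studied in [17].
- Theorem 6.2 adapts the Motzkin–Straus encoding of cliques [18].
- Proposition 4.5(i) is a version for mixtures of a property of quadratic envelopes due to Carlsson [19].

What is new is the realization of these structures by one exact Bayes denoiser over a whole interval of noise levels, the control of the global minimizer, and the matching upper bounds.

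### Organization

Section 2 defines wells and collects the known results. Section 3 proves the upper bounds, and Section 4 gives the matching examples. Section 5 concerns recovery, and Section 6 random means and computation. Section 7 lists open problems. Longer proofs are in the appendix. All statements concern energies and equilibria; we make no claim about which well a particular splitting algorithm reaches.

## 2 The induced energy of a mixture

### 2.1 Setting and notation

Let $\pi=\sum_{j=1}^Lw_j\mathcal N(\mu_j,C_j)$ on $\mathbb R^n$, with $L\ge2$, $w_j>0$ and $C_j\succ0$. Its induced energy is

$$R_t(u)=\sup_z\Big\{E_t(z)-\frac{|z-u|^2}{2t}\Big\}-\frac n2\log(2\pi t). \tag{2.1}$$

It is smooth and coercive, and its gradient is the prior force $W_t=t^{-1}(D_t^{-1}-I)$ [4, Prop. 2.2 and App. C].

We write $K=\ker A$ and $S=S_y$ for a nonempty fiber, so that $S_0=K$. The orthogonal projector onto $K$ is $P_K$. For $p$ in the probability simplex $\Delta_L$ we put $\bar\mu_p=\sum_jp_j\mu_j$, and we use the bar in the same way for other families of vectors. Constants $\kappa_n$ depend only on $n$.

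**Definition 2.1 (Wells).** Let $F$ be continuous and coercive on an affine space. The *depth* of a nonempty relatively open set $U$ is $\inf_{\partial U}F-\inf_UF$. A *well* is such a set of positive depth. It is *deep* if its depth exceeds $\log L$. We write $N(F)$ for the largest number of pairwise disjoint deep wells.

Each well of $R_t|_S$ contains a local minimizer, which solves the PnP equation $P_KW_t(u)=0$. We use two immediate properties.

- **(W1)** If a connected set meets a well $U$, and $F\le\min_UF$ on that set, then the set lies in $U$.
- **(W2)** If $F-F'$ takes values in an interval of length $\log L$, then the depths of a set for $F$ and $F'$ differ by at most $\log L$.

All our examples are *kernel priors*,

$$\pi_\lambda=\frac1L\sum_{j=1}^L\mathcal N(\lambda\mu_j,\varepsilon I),\qquad \varepsilon>0, \tag{2.2}$$

with distinct $\mu_j$. The limit $\lambda\to\infty$ is the separated regime of [4].

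### 2.2 Known structure

Put $c_j^R=-\log w_j+\frac12\log\det(I+C_j/t)$ and $\varphi_j(x)=\frac12\|x-\mu_j\|^2_{C_j^{-1}}+c_j^R$. Let

$$h=\Big(\min_j\varphi_j+\frac{|\cdot|^2}{2t}\Big)^{**}-\frac{|\cdot|^2}{2t}$$

be the proximal hull of $\min_j\varphi_j$.

**Lemma 2.2 (The hull of a mixture; after [4, Lem. 4.5, Thm. 4.7]).**

(i) *(Approximation.)* $h-\log L\le R_t\le h$ on $\mathbb R^n$.

(ii) *(Blends.)* With the minimum attained,

$$h(u)=\min\Big\{\sum_jp_j\Big(\varphi_j(x_j)+\frac{|x_j|^2}{2t}\Big)-\frac{|u|^2}{2t}\ :\ p\in\Delta_L,\ \sum_jp_jx_j=u\Big\}. \tag{2.3}$$

(iii) *(Common covariance.)* If all $C_j=C$, then the minimum in (2.3) over the $x_j$, at fixed $p$, is

$$J(u,p)=\tfrac12\sum_jp_j\|\mu_j-\bar\mu_p\|^2_{(C+tI)^{-1}}+\tfrac12\|u-\bar\mu_p\|^2_{C^{-1}}+\sum_jp_jc_j^R .$$

*Proof.* (i) The Moreau envelope of $\varphi_j$ is $e_j=\frac12\|\cdot-\mu_j\|^2_{(C_j+tI)^{-1}}+c^R_j$. Moreover

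$$E_t-\tfrac n2\log(2\pi t)=-\log\sum_je^{-e_j}\in[\min_je_j-\log L,\ \min_je_j].$$

Compare (2.1) with $h(u)=\sup_z\{\min_je_j(z)-|z-u|^2/(2t)\}$ [4, Lem. 4.6].

(ii) This is the formula for the convex hull of the strongly convex quadratics $\varphi_j+|\cdot|^2/(2t)$ [20, Thm. 16.5].

(iii) The optimal points are $x_j=u+t(C+tI)^{-1}(\mu_j-\bar\mu_p)$. ∎

For a kernel prior, put $\beta=1+t/\varepsilon>1$ and

$$H_\beta(v)=\min_{p\in\Delta_L}\Big\{\sum_jp_j|\mu_j|^2-|\bar\mu_p|^2+\beta|v-\bar\mu_p|^2\Big\}. \tag{2.4}$$

Then, up to a constant depending on $t$,

$$h(\lambda v)=\frac{\lambda^2}{2(\varepsilon+t)}\,H_\beta(v). \tag{2.5}$$

Thus every well of $H_\beta$ gives a deep well of $R_t$ for large $\lambda$. The value (2.4) is unchanged when one rigid motion is applied to $v$ and to all the $\mu_j$. Its minimum on an affine subspace $S$ is

$$\min_{p\in\Delta_L} f_\beta(p),\qquad f_\beta(p)=\sum_jp_j|\mu_j|^2-|\bar\mu_p|^2+\beta\operatorname{dist}(\bar\mu_p,S)^2, \tag{2.6}$$

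and it is attained at the projection of an optimal $\bar\mu_p$ onto $S$.

We also use four standard results.

- **(F1)** The sets defined by one first-order formula over the real field, as its real parameters vary, have a bounded number of connected components [21].
- **(F2)** Given $L$ points $\mu_j\in\mathbb R^n$ with heights $\theta_j$, there is a simplicial complex $\mathcal T$ with at most $\kappa_nL^{\lceil n/2\rceil}$ faces and the following property. For each $p\in\Delta_L$, some $p'\in\Delta_L$ supported on a face has $\bar\mu_{p'}=\bar\mu_p$ and $\sum_jp'_j\theta_j\le\sum_jp_j\theta_j$. One takes a regular triangulation refining the lower hull of the lifted points [22] and applies the upper bound theorem [23].
- **(F3)** Consider a sequence on $k\ge2$ symbols with no equal neighbors and no alternating subsequence $abab\ldots$ longer than $s$. Its length is $O_s(k\log^*k)$, where $\log^*$ is the iterated logarithm [24].
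- **(F4)** Deciding whether an $m$-partite graph on $L$ vertices contains an $m$-clique is NP-hard. Under the exponential time hypothesis, it cannot be done in time $f(m)L^{o(m)}$ for any computable $f$ [25, Ch. 14].

## 3 Upper bounds

The objective in (2.3) is concave in the proportions $p$ when the $x_j$ are fixed. Only the measurement constraints can therefore sustain a blend.

**Lemma 3.1 (At most $m+1$ components per well).** Let $U$ be a well of $h|_S$. Let $u$ minimize $h$ on $U$, and let $(p,x)$ attain (2.3) at $u$. Then there is a triple with the same properties whose support is a subset of $\operatorname{supp}p$ with at most $m+1$ elements.

*Proof.* Suppose $|\operatorname{supp}p|\ge m+2$. Then some $\delta\ne0$ supported there satisfies $\sum_j\delta_j=0$ and $A\sum_j\delta_jx_j=0$. The points $u_s=\sum_j(p_j+s\delta_j)x_j$ lie in $S$.

The value of the objective in (2.3) at $(u_s,p+s\delta,x)$ is a concave quadratic $\phi(s)$. For small $|s|$ we have $\phi(s)\ge h(u_s)\ge\phi(0)$, so $\phi$ is constant. By (W1), $u_s$ stays in $U$ as long as $p+s\delta\ge0$. At an end of this range the support is smaller. Repeat. ∎

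**Theorem 3.2 (The number of deep wells).** The following hold for every Gaussian mixture, every $t>0$ and every fiber.

(i) *(MAP and RED.)* $N(g|_S)\le L$ and $N(E_t|_S)\le L$.

(ii) *(PnP.)* $N(R_t|_S)\le\kappa_nL^{m+1}$.

(iii) *(PnP, common covariance.)* If all $C_j$ agree, then

$$N(R_t|_S)\le\min\Big\{L^{m+1},\ \kappa_nL^{\lceil n/2\rceil},\ \binom L{\lfloor L/2\rfloor}\Big\}.$$

*Proof.* (i) Both energies have the form $-\log\sum_je^{-q_j}$ with strictly convex quadratics $q_j$. By (W2), a deep well is a well of $\min_jq_j$. It therefore contains the minimizer of some $q_j$ on $S$.

(ii) By Lemma 2.2(i) and (W2), it suffices to count disjoint wells of $h|_S$. Let $h^\sigma\ge h$ be the function (2.3) with $p$ restricted to be supported in $\sigma$. By Lemma 3.1, each well $U$ has a set $\sigma$ with $|\sigma|\le m+1$ and $\min_Uh^\sigma=\min_Uh$. Then $U$ is a well of $h^\sigma|_S$.

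The set of local minimizers of $h^\sigma|_S$ is defined by a first-order formula whose length is bounded in terms of $n$. Its parameters are $t$, $S$, and $\mu_j,C_j^{-1},c_j^R$ for $j\in\sigma$. By (F1), this set has at most $\kappa_n$ components.

A function on $S$ has only countably many local minimum values, so the continuous function $h^\sigma$ is constant on each component. By (W1), each well contains a whole component. Finally, there are at most $L^{m+1}$ sets $\sigma$.

(iii) The function $J(u,p)$ is the sum of a quadratic in $(u,\bar\mu_p)$ and of $\sum_jp_j\theta_j$, where $\theta_j=c^R_j+\frac12\|\mu_j\|^2_{(C+tI)^{-1}}$. Take $\mathcal T$ from (F2).

Let the $U_i$ be disjoint wells of $h|_S$. By (F2) and Lemma 3.1 there are $u_i\in U_i$ and $p^i$ with $J(u_i,p^i)=\min_{U_i}h$, such that $\sigma_i=\operatorname{supp}p^i$ is a face of $\mathcal T$ with at most $m+1$ vertices. The pair $(u_i,p^i)$ locally minimizes the quadratic $J$ on the affine space

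$$S\times\Big\{p:\ \sum_jp_j=1,\ p_j=0\text{ for }j\notin\sigma_i\Big\}.$$

Hence $J$ is convex on this space and minimal at $(u_i,p^i)$.

Suppose $\sigma_k\subseteq\sigma_i$. Then $J\le J(u_k,p^k)$ on the segment joining the two pairs, so $h\le\min_{U_k}h$ on $[u_k,u_i]$. By (W1), $u_i\in U_k$, that is, $k=i$. Thus the $\sigma_i$ are distinct and form an antichain. This gives the first two bounds, and Sperner's theorem gives the third. ∎

No separation is assumed in the theorem. We next bound the dependence on $t$. For a kernel prior, the leading-order MAP and RED decisions are the projection onto $S$ of a nearest mean, whatever $t$ is. The leading-order PnP decisions are the minimizers of $h$ on $S$.

**Proposition 3.3 (The number of jumps).** For a kernel prior, minimizers $u(t)$ of $h|_S$ can be chosen so that $u$ has at most $\kappa_nL^r\log^*L$ discontinuities on $(0,\infty)$.

*Proof.* Absorb $\lambda$ into the means. Take $\mathcal T$ from (F2) with heights $|\mu_j|^2$; it does not depend on $\beta$. For each $\beta$, choose a minimizer of $f_\beta$ supported on a face $\sigma\in\mathcal T$ of least size.

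The Hessian of $f_\beta$ along this face is positive definite, since along a null direction we could reach a smaller face. It is nonpositive on directions $\delta$ with $A\sum_j\delta_j\mu_j=0$. Hence $|\sigma|\le m+1$. The minimizer is the unique critical point $p_\sigma(\beta)$ of $f_\beta$ on the affine hull of the face, and it is rational in $\beta$ of degree at most $m$.

Call a face with at most $m+1$ vertices *admissible* at $\beta$ if this Hessian is invertible and $p_\sigma(\beta)\ge0$. Select the admissible face with the least value $f_\beta(p_\sigma(\beta))$, breaking ties by a fixed order. While the selected face stays the same, the resulting minimizer is continuous.

For two faces, the set of $\beta$ at which the first is admissible and preferred to the second is a union of $O_n(1)$ intervals. Apply (F3) to the sequence of selected faces, which has $O_n(L^r)$ symbols. ∎

## 4 Many wells and many switches

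### 4.1 An extremal example

The next theorem shows that neither upper bound can be improved in the exponent.

**Theorem 4.1 (Wells and switches of the PnP decision).** Let $n\ge3$, let $A$ have rank $m$ with $1\le m<n$, and let $r$ be given by (1.2). Fix $\varepsilon>0$, $0<t_0<t_1$ and an integer $M\ge2$, and put $L=r(M+1)$. There are distinct points $\mu_1,\dots,\mu_L\in\mathbb R^n$, disjoint relatively open sets $U_1,\dots,U_\nu\subset K$ with $\nu>M^r$, and $\gamma>0$, such that for all large $\lambda$ the kernel prior $\pi_\lambda$ has the following properties on the fiber $S_0$.

(i) *(Wells.)* For every $t\in[t_0,t_1]$, each $\lambda U_i$ is a well of $R_t$ of depth at least $\gamma\lambda^2$. Every global minimizer lies in one of these wells.

(ii) *(Switches.)* For each $i$ there is a nonempty open interval of noise levels in $[t_0,t_1]$ on which every global minimizer lies in $\lambda U_i$.

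The same holds for $h$. In particular, every choice of global minimizers has at least $M^r$ discontinuities in $t$.

The interval $[t_0,t_1]$ may be as short as we like, and $t$ may be small or large compared with $\varepsilon$. All the wells exist throughout the interval, so each switch is a jump over a barrier of order $\lambda^2$. Combining the theorem with Theorem 3.2, and taking $M=4$ for the last part, gives the following.

**Corollary 4.2 (Sharp orders).**

(i) For fixed $n\ge3$ and $1\le m<n$, the maximum of $N(R_t|_S)$ over mixtures of at most $L$ Gaussians with a common covariance is $\Theta(L^r)$.

(ii) If moreover $n\ge2m+1$, the maximum over all mixtures of at most $L$ Gaussians is $\Theta(L^{m+1})$.

(iii) For $L=5r\ge10$, $n=2r-1$ and one unobserved coordinate, there can be more than $4^{L/5}$ deep wells and at least $4^{L/5}$ jumps. With a common covariance there are never more than $2^L$ deep wells.

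For instance, $100$ identical Gaussians in $\mathbb R^{39}$ can make the reconstruction of one missing coordinate jump more than $10^{12}$ times.

The proof of Theorem 4.1 (Appendix A) has three parts. We first build a small linear program whose value touches a paraboloid at many points. We then realize that program by the means of a kernel prior. Finally we tilt the fiber, so that changing $t$ adds a linear function to the energy.

### 4.2 Folding a parabola

Let $1\le d\le r$ and $Q=(\Delta_{M+1})^r$. We regard $q=(q^1,\dots,q^r)\in Q$ as the laws of random integers $X_1,\dots,X_r\in\{0,\dots,M\}$. Define the affine functions

$$x_b=\frac{\mathbb EX_b}{M},\qquad o_b=\mathbb P(X_b\text{ is odd}),\qquad x(q)=(x_1,\dots,x_d),\qquad w(q)=(x_b-o_{b-1})_{d<b\le r},$$

and let $Q_0=\{q\in Q:w(q)=0\}$.

**Lemma 4.3 (Folding).** There is an affine function $\ell$ on $Q$ such that $\psi=\ell-|x|^2$ is nonnegative on $Q_0$. The set $G=\{x(q):q\in Q_0,\ \psi(q)=0\}$ is finite and has more than $M^r$ points.

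*Proof.* Put $\omega_b=M^{-2\max\{b-d,0\}}$, $V_b=\operatorname{Var}X_b$ and

$$\ell=\sum_{b\le d}x_b+\sum_{b\le r}\omega_b\big(M^{-2}\,\mathbb EX_b^2-x_b\big).$$

The last bracket equals $M^{-2}V_b-x_b(1-x_b)$. On $Q_0$ we substitute $x_b=o_{b-1}$ for $b>d$ and obtain

$$M^2\psi=\sum_{b<d}V_b+\sum_{d\le b<r}\omega_b\big(V_b-o_b(1-o_b)\big)+\omega_rV_r .$$

For an independent copy $X_b'$,

$$V_b-o_b(1-o_b)=\tfrac12\,\mathbb E\big[(X_b-X_b')^2-\mathbf 1\{X_b-X_b'\text{ is odd}\}\big]\ge0 .$$

Equality holds exactly when $X_b$ is supported in two consecutive integers. There is one such law for each $x_b\in[0,1]$, and it has $o_b=\operatorname{dist}(Mx_b,2\mathbb Z)$.

Thus $\psi=0$ exactly when $X_b$ has this law for $d\le b<r$ and is deterministic for $b<d$ and $b=r$. For $i\ge0$, we have $\operatorname{dist}(Mx,2\mathbb Z)\in M^{-i}\mathbb Z$ if and only if $x\in M^{-i-1}\mathbb Z$. Working back from $x_r\in M^{-1}\mathbb Z$ gives

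$$G=[0,1]^d\cap\big((M^{-1}\mathbb Z)^{d-1}\times M^{-(r-d+1)}\mathbb Z\big).$$

This set has $(M+1)^{d-1}(M^{r-d+1}+1)>M^r$ points. ∎

### 4.3 Realizing a linear program by a kernel prior

In (2.4) the linear cost of a component is the squared norm of its mean, so it cannot be chosen independently of the mean. We gain this freedom by placing $r$ clusters far from the origin, where a very small radial displacement produces any desired cost.

Let $r\ge2$, and let $c:Q\to\mathbb R$ and $\xi:Q\to\mathbb R^r$ be affine. Write them as

$$c(q)=\frac1r\sum_{b,i}q^b_i\,c_{bi},\qquad \xi(q)=\frac1r\sum_{b,i}q_i^b\,\xi_{bi}.$$

Let $s_1,\dots,s_r\in\mathbb R^{r-1}$ be the unit vertices of a regular simplex centered at $0$. For large $\Lambda$, define $L=r(M+1)$ means, indexed by $j=(b,i)$:

$$\mu_{bi}=\Big(\xi_{bi},\ \sqrt{\Lambda^2+c_{bi}-|\xi_{bi}|^2}\;s_b\Big)\in\mathbb R^r\times\mathbb R^{r-1}. \tag{4.1}$$

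For $\zeta\in\mathbb R^r$ put $\Theta(p)=\sum_jp_jc_j-|\bar\xi_p|^2+\beta|\zeta-\bar\xi_p|^2$.

**Lemma 4.4 (Realization).** The function

$$\widehat H=H_\beta(\zeta,s)-\Lambda^2+\frac{\beta}{\beta-1}|s|^2$$

satisfies $\widehat H\ge\min_{\Delta_L}\Theta$ everywhere. As $\Lambda\to\infty$,

$$\widehat H=\min_{q\in Q}\big\{c(q)-|\xi(q)|^2+\beta|\zeta-\xi(q)|^2\big\}+O(\Lambda^{-1}),$$

and the optimal barycenters $\bar\mu_p$ in (2.4) stay bounded. Both statements are uniform for $(\zeta,s,\beta)$ in compact subsets of $\mathbb R^r\times\mathbb R^{r-1}\times(1,\infty)$.

*Proof.* Let $\bar s_p$ be the second part of $\bar\mu_p$, and let $P_b=\sum_ip_{bi}$. Since $|\mu_j|^2=\Lambda^2+c_j$, completing the square gives

$$\widehat H=\min_{p\in\Delta_L}\Big\{\Theta(p)+(\beta-1)\Big|\bar s_p-\frac{\beta s}{\beta-1}\Big|^2\Big\},\qquad \bar s_p=\Lambda\sum_bP_bs_b+O(\Lambda^{-1}).$$

This proves the inequality. Note that $\Theta(q/r)$ is the expression minimized over $Q$ in the statement, and that $\Theta$ is Lipschitz in $p$, uniformly on compact sets of parameters.

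Given $q$, choose $P_b=1/r+O(\Lambda^{-1})$ with $\sum_bP_b=1$ and $\Lambda\sum_bP_bs_b=\beta s/(\beta-1)$. Taking $p_{bi}=P_bq_i^b$ gives the upper bound.

At a minimizing $p$ the square is therefore bounded. So $\bar s_p=O(1)$, and hence $P_b=1/r+O(\Lambda^{-1})$. Thus $p=q/r+O(\Lambda^{-1})$ for some $q\in Q$, which gives the lower bound. ∎

The term $-\beta|s|^2/(\beta-1)$ in $H_\beta$ is the negative curvature of the hull across a bridge. Its coefficient depends on $t$, and this dependence produces the switches.

### 4.4 The penalized problem: a threshold for the weight

The PnP equilibria with effective weight $\alpha$ are the critical points of

$$F_\alpha(u)=\frac1{2\alpha}|Au-y|^2+R_t(u)$$

on $\mathbb R^n$. For forward–backward splitting, $\alpha$ is $t$ divided by the step size [4, Prop. 2.1].

**Proposition 4.5 (Threshold at $\alpha=t$).**

(i) If $\alpha\ge t\|A\|^2$, then $N(F_\alpha)\le L$ for every Gaussian mixture.

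(ii) If $AA^\top=I$ and $0<\alpha<t_0$, then Theorem 4.1 holds for $F_\alpha$ with $y=0$, the wells being $\lambda U_i+K^\perp$.

*Proof.* (i) The function $|Au-y|^2/(2\alpha)-|u|^2/(2t)$ is concave. The proof of Lemma 3.1 therefore applies to $h$ plus the data term, with $\sum_j\delta_j=0$ as the only constraint. It reduces the support to a single index $j$. So every deep well contains the minimizer of one of the $L$ strictly convex functions $|Au-y|^2/(2\alpha)+\varphi_j(u)$.

(ii) Take the means from Theorem 4.1 for the width $\varepsilon+\alpha$ and the interval $[t_0-\alpha,t_1-\alpha]$. The corresponding parameter is $\beta'=(\varepsilon+t)/(\varepsilon+\alpha)<\beta$.

In the units of (2.5), the leading part of $F_\alpha$ is $H_\beta(v)+(\varepsilon+t)|Av|^2/\alpha$. Minimizing it at fixed $k=P_Kv$ gives

$$\min_p\big\{f_{\beta'}(p)+\beta|k-P_K\bar\mu_p|^2\big\}\ \ge\ \min_p\big\{f_{\beta'}(p)+\beta'|k-P_K\bar\mu_p|^2\big\}=H_{\beta'}(k).$$

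Equality holds at each local minimizer of $H_{\beta'}|_K$, because there $k=P_K\bar\mu_p$ for an optimal $p$. Thus the minima over the wells are unchanged, and no other value decreases. The inequalities (A.2), which prove the theorem, remain valid. ∎

The boundary $\alpha=t\|A\|^2$ is also the step-size limit in the convergence theorem [6, Thm. 3.9]. The inpainting experiments of [4] use $\alpha<t$.

## 5 Recovery

In Theorem 4.1 the datum is far from every component. One might hope that the wells disappear when the data come from the prior, or when the MAP energy on the fiber is unimodal. Even both conditions together are not enough.

**Theorem 5.1 (Wells that only PnP has).** Fix $\varepsilon>0$ and $0<t_0<t_1$. There is an integer $L_0$ with the following property. For all $r,M\ge2$, $n=2r$ and $A$ of rank $n-1$, there are $L=r(M+1)+L_0$ distinct means, of which exactly one lies in $K$, namely $0$. Let the truth be $x^*=0$, with exact data. There is $\gamma>0$ such that the following hold for $\pi_\lambda$, for all large $\lambda$ and all $t\in[t_0,t_1]$.

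(i) *(MAP and RED.)* Each of $g$ and $E_t$ has exactly one critical point on $S_0$. Its distance from $x^*$ is exponentially small in $\lambda^2$.

(ii) *(PnP.)* $R_t$ has more than $M^r$ disjoint wells on $S_0$, each of depth at least $\gamma\lambda^2$ and at distance at least $\gamma\lambda$ from $x^*$.

The hypotheses of [4, Thm. 4.10] hold here with a single compatible mode, so the *global* PnP decision is also close to $x^*$. That theorem cannot, however, be extended to a list of all local decisions. Along the fiber, gradient flow of $g$ or $E_t$ reaches a neighborhood of the truth from every starting point. Gradient flow of $R_t$ can be trapped in any of $2^{\Omega(L)}$ wells (take $M=4$). In fixed dimension the count again has the largest possible order, $L^r$. The proof is in Appendix B.

## 6 Random means and the cost of the decision

The means (4.1) involve several very different length scales. When few coordinates are measured, no such design is needed. The next theorem concerns a lightly smoothed empirical distribution of random signals.

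**Theorem 6.1 (Random means).** Fix $m\ge1$ and $y\in(-1,1)^m$, and let $A$ read the first $m$ coordinates. There are $c,C>0$, depending only on $m$ and $y$, such that the following holds. Let $n\ge C\log L$, and let $\mu_1,\dots,\mu_L$ be independent and uniform in $[-1,1]^n$. With probability at least $1-C/L$, the kernel prior with $\lambda=1$ satisfies

$$cL^{m+1}\le N(R_t|_{S_y})\le L^{m+1}\qquad\text{for all }0<t\le1,\ \ 0<\varepsilon\le \frac t{Cn}.$$

So a fixed fraction of all $(m+1)$-tuples of means form blends in separate wells. The proof is in Appendix C.

Many wells need not imply that the lowest is hard to find. The next result shows that it is.

**Theorem 6.2 (Hardness of the PnP decision).** Let $\varepsilon=t=1$, and let $A$ read the first $m$ coordinates. Given a kernel prior with integer means, consider the task of finding $u\in S_0$ with $\Phi(u)\le\min_{S_0}\Phi+\log L$.

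(i) For $\Phi=g$ or $\Phi=E_t$, it takes $O(Ln)$ arithmetic operations.

(ii) For $\Phi=R_t$, it can be solved in time $L^{m+1}$ times a polynomial in the input size.

(iii) For $\Phi=R_t$, it is NP-hard, even when $n$ and all entries of the means are polynomially bounded in $L$. Under the exponential time hypothesis, no algorithm solves these instances in time $f(m)L^{o(m)}$ with $f$ computable.

*Proof.* (i) Project a nearest mean onto $S_0$.

(ii) Compare the admissible points $p_\sigma(\beta)$ from the proof of Proposition 3.3, over all sets with $|\sigma|\le m+1$. This minimizes $h$ on $S_0$, which suffices by Lemma 2.2(i).

(iii) Take a graph on $L$ vertices with nonempty independent classes $V_1,\dots,V_m$. Give each vertex $j$ a vector $k_j$ of zeros and ones as follows. There is one coordinate for each edge, equal to $1$ for its two endpoints. Each vertex $j$ also has $L-\deg j\ge1$ private coordinates, equal to $1$ only for $j$. For $j\in V_b$ put $\mu_j=(Le_b,k_j)$, where $e_b$ is the $b$-th unit vector of $\mathbb R^m$. Let $\lambda=24L^3$.

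Write $P_b=\sum_{j\in V_b}p_j$. For $i\ne j$, let $c_{ij}=L$ within a class, $c_{ij}=0$ for adjacent vertices, and $c_{ij}=1$ otherwise. Then

$$|\bar k_p|^2=1+(L-1)\sum_bP_b^2-\sum_{i\ne j}c_{ij}p_ip_j .$$

Since $\beta=2$, formula (2.4) becomes, for a constant $H_0$,

$$H_2(0,k)=H_0+\min_p\Big\{(L^2-L+1)\sum_b\Big(P_b-\frac1m\Big)^2+\sum_{i\ne j}c_{ij}p_ip_j+2|k-\bar k_p|^2\Big\}.$$

Suppose the graph has an $m$-clique. Then the minimum over $k$ is $H_0$. By (2.5) and Lemma 2.2(i), any solution $u=\lambda(0,k)$ of the task satisfies

$$H_2(0,k)-H_0\le8\lambda^{-2}\log L\le\delta^2,\qquad\delta=\frac1{8L^2}.$$

For an optimal $p$ we get $P_b\ge1/(2m)$, so each class has a vertex with $p_j\ge4\delta$. Every private coordinate of $j$ in $k$ is within $\delta$ of $p_j$. In each class, pick the vertex whose first private coordinate in $k$ is largest. It has $p_j\ge2\delta$. Two nonadjacent picked vertices would contribute at least $8\delta^2$, so the picked vertices form a clique.

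Testing the picked vertices therefore decides whether a clique exists. Apply (F4). ∎

## 7 Conclusions and open problems

The MAP and smoothed energies of a Gaussian mixture have at most one deep well per component. The induced energy can have one for each of $\Theta(L^r)$ blends, and its global minimizer can pass through that many as the noise level varies. The description by component scores in [4] is thus limited in two ways. It cannot cover all local decisions, even under its own hypotheses. Unless $\mathrm P=\mathrm{NP}$, it has no efficiently computable extension to data that fit no component.

Four questions remain open.

1. *Unequal covariances.* For $m\ge n/2$, the largest number of deep wells lies between the orders $L^{\lceil n/2\rceil}$ and $L^{m+1}$. We do not know the exponent.
2. *Attraction.* A well traps gradient flow of the energy. Which wells attract a given splitting method, with or without annealing, is a separate question.
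3. *The exponential base.* With a common covariance and one unobserved coordinate, the base lies between $4^{1/5}$ and $2$.
4. *Jumps at finite separation.* Theorem 4.1 bounds the number of jumps from below for both $R_t$ and its hull. The upper bound of Proposition 3.3 is proved only for the hull, and the factor $\log^*L$ may be unnecessary.

## Appendix A. Proof of Theorem 4.1

*Strategy.* We write down a model energy with the required wells and switches. We then show that $H_\beta$ approximates it on a slightly tilted fiber. Throughout, $\beta$ ranges over $[\beta_0,\beta_1]$, where $\beta_i=1+t_i/\varepsilon$.

*Step 0: dimensions.* We have $r\ge2$. Put $d=\min\{n-m,r\}$. Then $2r-1-d\le m$: if $d=n-m$ this follows from $2r-1\le n$, and if $d=r$ it follows from $r\le m+1$.

It suffices to construct the means in $\mathbb R^{2r-1}$, with an affine fiber of dimension $d$. Indeed, we can append observed coordinates in which the means and the fiber vanish, which changes nothing. We can also append unobserved coordinates $k'$ in which the means vanish. This adds $\beta|k'|^2$ to $H_\beta$, and we replace the wells by cylinders. A rigid motion then carries the fiber onto $K$.

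*Step 1: the model energy.* Let $G=\{k_1,\dots,k_\nu\}$ and $\psi$ be as in Lemma 4.3. Choose a unit vector $e\in\mathbb R^d$ for which the numbers $\langle e,k_i\rangle$ are distinct. Choose $a_0,a_1$ so that

$$\theta(\beta)=a_0+a_1\frac{\beta}{\beta-1}$$

takes all these values on $(\beta_0,\beta_1)$. For $0\le\eta\le\frac12$ put

$$T=(I-\eta ee^\top)^{1/2},\qquad\delta_\beta=\frac{\eta a_1}{(1-\eta)(\beta-1)}\,e,$$

and define

$$\Phi_\beta(k)=\min_{q\in Q_0}\Big\{\psi(q)+\eta\big(\langle e,x(q)\rangle-\theta(\beta)\big)^2+\beta\big|T(k-x(q)-\delta_\beta)\big|^2\Big\}. \tag{A.1}$$

This function is continuous in $(k,\beta)$ and coercive in $k$, uniformly in $\beta$.

Let the $U_i$ be disjoint open balls about the $k_i$, with a common radius $\varrho<1$. The function $\Phi^0(k)=\min_{Q_0}\{\psi+\frac12|k-x|^2\}$ is continuous and coercive, and it vanishes only on $G$. So there is $\gamma_0>0$ such that $\Phi^0(k)\ge3\gamma_0$ whenever $\operatorname{dist}(k,G)\ge\varrho/2$. Also

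$$\Phi_\beta(k)\ge\Phi^0(k-\delta_\beta),\qquad \Phi_\beta(k_i+\delta_\beta)\le\eta\big(\langle e,k_i\rangle-\theta(\beta)\big)^2 .$$

Fix $\eta>0$ so small that $|\delta_\beta|<\varrho/2$ and the last bound is at most $\gamma_0$, for all $i$ and $\beta$. Then $\Phi_\beta\ge3\gamma_0$ outside $\bigcup_lU_l$, while $\inf_{U_i}\Phi_\beta\le\gamma_0$.

When $\theta(\beta)=\langle e,k_i\rangle$, the nonnegative function $\Phi_\beta$ vanishes exactly at $k_i+\delta_\beta\in U_i$. By continuity, after decreasing $\gamma_0$, there are nonempty open intervals $\mathcal I_i\subset[\beta_0,\beta_1]$ such that

$$\begin{aligned}\inf_{k\notin\bigcup_lU_l}\Phi_\beta(k)&\ge\inf_{U_i}\Phi_\beta+2\gamma_0&&\text{for all }i\text{ and }\beta,\\ \inf_{k\notin U_i}\Phi_\beta(k)&\ge\inf_{U_i}\Phi_\beta+2\gamma_0&&\text{for }\beta\in\mathcal I_i .\end{aligned} \tag{A.2}$$

*Step 2: the means and the fiber.* For a large parameter $B$, apply (4.1) to

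$$c(q)=\ell(q)-2\eta a_0\langle e,x(q)\rangle,\qquad \xi(q)=\big(Tx(q),\,Bw(q)\big).$$

We use coefficients $c_{bi}$ and $\xi_{bi}=(Tx_{bi},Bw_{bi})$ with $c_{bi},x_{bi},w_{bi}$ independent of $B$. Means in different clusters have different second parts. Means in the same cluster $b$ have different first parts, because $x_b$ enters a coordinate of $x$ or of $w$. So the means are distinct.

The fiber is the image of the injective affine map

$$\iota(k)=\Big(Tk,\ 0,\ \big(B+B^{-1}\eta a_1\langle e,k\rangle\big)s_1\Big)\in\mathbb R^d\times\mathbb R^{r-d}\times\mathbb R^{r-1}.$$

Put $\widetilde H_\beta(k)=H_\beta(\iota(k))-\Lambda^2+\beta B^2/(\beta-1)$.

*Step 3: convergence.* By Lemma 4.4, as $\Lambda\to\infty$ the function $\widetilde H_\beta(k)$ tends, locally uniformly in $(k,\beta)$, to

$$\min_{q\in Q}\Big\{c-|Tx|^2+\beta|T(k-x)|^2+(\beta-1)B^2|w|^2\Big\}-\frac{\beta}{\beta-1}\Big(2\eta a_1\langle e,k\rangle+\frac{\eta^2a_1^2\langle e,k\rangle^2}{B^2}\Big).$$

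As $B\to\infty$, the minimum increases to the minimum over $Q_0$. The convergence is locally uniform by Dini's theorem. The limit of the whole expression is

$$\min_{q\in Q_0}\Big\{\psi+\eta\langle e,x\rangle^2-2\eta a_0\langle e,x\rangle+\beta|T(k-x)|^2\Big\}-\frac{2\beta\eta a_1}{\beta-1}\langle e,k\rangle .$$

In the last term write $k=x+(k-x)$, and use $T^2\delta_\beta=\eta a_1e/(\beta-1)$. Completing two squares shows that the limit equals

$$\Phi_\beta(k)-\eta\,\theta(\beta)^2-\beta|T\delta_\beta|^2 .$$

The last two terms do not depend on $k$.

*Step 4: distant points.* We use the inequality in Lemma 4.4. In $\Theta$ we drop the nonnegative term $(\beta-1)B^2|\bar w_p|^2$, and we note that $\beta|Tk|^2\ge\frac12|k|^2$. For all large $B$ this gives

$$\widetilde H_\beta(k)\ge\tfrac14|k|^2-C\qquad\text{on }\mathbb R^d,$$

with $C$ independent of $B$, $\Lambda$ and $\beta$. Hence only a fixed compact set matters for the infima in (A.2). Choose $B$ large, and then $\Lambda$ large. By Step 3, (A.2) holds for $H_\beta\circ\iota$, with $\gamma_0$ in place of $2\gamma_0$.

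*Step 5: the exact energy.* By (2.5) and Lemma 2.2(i), the same inequalities hold for $h$ and $R_t$ on the dilated sets, with margin at least

$$\frac{\gamma_0\lambda^2}{2(\varepsilon+t_1)}-\log L .$$

Each $\partial U_i$ lies outside $\bigcup_lU_l$. For large $\lambda$, the first inequality therefore gives (i), and the second gives (ii).

A choice of global minimizers takes its values in the disjoint open sets $\lambda U_i$. It must have a discontinuity between any two consecutive intervals from (ii), and hence at least $\nu-1\ge M^r$ in total. ∎

## Appendix B. Proof of Theorem 5.1

*Strategy.* We add a chain of means that leads the MAP and smoothed energies down to the truth. The chain stays too far from the denoiser inputs of the bridges to affect them.

*Step 1: the bridges.* Repeat Appendix A with $d=1$, $\eta=0$ and the untilted fiber $k\mapsto(k,0,0)$. By Lemma 4.4, $H_\beta(k,0,0)-\Lambda^2$ tends to $\Phi_\beta(k)$ as first $\Lambda\to\infty$ and then $B\to\infty$. The first inequality in (A.2) did not require $\eta>0$. So we may fix $B$ such that, for all large $\Lambda$ and all $\beta\in[\beta_0,\beta_1]$, the $M^r+1$ intervals $U_i\subset[-1,2]$ are wells of depth at least $\gamma_0$.

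Append one coordinate in which these means vanish, and use the fiber $v(k)=(k,0,0,\Lambda)\in\mathbb R^{2r}$. This adds the constant $\beta\Lambda^2$ to $H_\beta$.

*Step 2: the chain.* Write $\tau=\beta-1\in[\tau_0,\tau_1]$. Choose $a\in(1,\sqrt2)$ and then an integer $l_0$ such that

$$a^2+2\tau_0(a-1)>2,\qquad \tfrac14\,l_0(2-a^2)>2+2\tau_1 .$$

Put $\delta^2=(2-a^2)/l_0$, and define

$$b_l=\frac{l\delta}2,\quad a_l=\sqrt{2-l\delta^2}\quad(0\le l\le l_0),\qquad (b_{l_0+1},a_{l_0+1})=(b_{l_0},0).$$

Add the $L_0=l_0+1$ means

$$\mu'_l=\Lambda\,(b_l,0,0,1-a_l),\qquad 1\le l\le L_0 .$$

The mean $\mu'_l$ has position $\Lambda b_l$ along the fiber and distance $\Lambda a_l$ from it. Only the last mean lies on the fiber, and it is the truth. A final rigid motion takes it to $0$ and the fiber to $K$.

*Step 3: the chain does not affect the bridges.* Let $k\in[-1,2]$, and let $p$ be optimal in (2.4) at $v(k)$ for the old means. The objective is convex in $p$ because $\beta>1$. Its partial derivative with respect to the proportion of a mean $\mu$ is

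$$|\mu-z|^2-|z|^2,\qquad z=\bar\mu_p+\beta\big(v(k)-\bar\mu_p\big).$$

So $p$ remains optimal if every new mean is farther from $z$ than every old one.

By Lemma 4.4, $\bar\mu_p$ is bounded. Hence $z/\Lambda\to(0,0,0,\beta)$, uniformly in $k$ and $\beta$. The limit of $\Lambda^{-2}|\mu-z|^2$ is $2+2\tau+\tau^2$ for an old mean, and $b_l^2+(a_l+\tau)^2$ for $\mu_l'$. Their difference is

$$b_l^2+a_l^2+2\tau(a_l-1)-2 .$$

For $l\le l_0$ it is positive because $a_l\ge a$. For $l=L_0$ it is positive because $b_{l_0}^2=l_0(2-a^2)/4$.

Thus the wells are unchanged for large $\Lambda$. They are at positive distance from the truth, whose position is $\Lambda b_{l_0}$. Formula (2.5) and Lemma 2.2(i) give (ii).

*Step 4: the MAP and smoothed energies.* For each mean, old or new, let $\chi_j(k)=|v(k)-\mu_j|^2$, and let $y_j$ be the minimizer of this parabola. Denote the index of the truth by $*$. For $0\le l\le l_0$,

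$$a_{l+1}^2+(b_{l+1}-b_l)^2<a_l^2 .$$

After division by $\Lambda$, the position and distance of every old mean tend to $(b_0,a_0)=(0,\sqrt2)$. Fix $\Lambda$ large. Then $\chi=\min_j\chi_j$ satisfies

$$\chi(y_j)<\chi_j(y_j)\qquad\text{for all }j\ne*. \tag{B.1}$$

In particular, $y_*$ is the only local minimizer of $\chi$.

A point $\lambda v(k)$ is critical for $g$ or $E_t$ on the fiber exactly when

$$k=\sum_j\rho_j(k)\,y_j,\qquad \rho_j(k)\propto\exp\Big(-\frac{\lambda^2\chi_j(k)}{2s}\Big),\qquad\sum_j\rho_j(k)=1, \tag{B.2}$$

with $s=\varepsilon$ or $s=\varepsilon+t$, respectively. The solutions are bounded. Let $k_\infty$ be a limit of solutions as $\lambda\to\infty$, with $s\in[\varepsilon,\varepsilon+t_1]$. Then $k_\infty$ is a convex combination of those $y_j$ for which $\chi_j(k_\infty)=\chi(k_\infty)$.

If such $y_j$ lay strictly on both sides of $k_\infty$, then $\chi$ would decrease in both directions from $k_\infty$ and would have two local minimizers. So one of them equals $k_\infty$, and (B.1) gives $k_\infty=y_*$.

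In a fixed neighborhood of $y_*$, the right side of (B.2) is exponentially close in $C^1$ to the constant $y_*$. For large $\lambda$ there is therefore exactly one solution, and it is exponentially close to $y_*$. This proves (i). ∎

## Appendix C. Proof of Theorem 6.1

*Strategy.* The unobserved parts of the means are nearly orthogonal, so the variance of a blend is nearly proportional to $1-|p|^2$. We find many strict local maximizers of $|p|^2$ under the measurement constraint. The upper bound is Theorem 3.2(iii).

Write $d=n-m$, $r=m+1$ and $\mu_j=(a_j,\sqrt{d/3}\,k_j)\in\mathbb R^m\times\mathbb R^d$.

*Step 1: balanced tuples.* Fix a simplex in $(-1,1)^m$ with centroid $y$. Take small disjoint balls $B_1,\dots,B_r$ about its vertices, inside the cube. Call a set $\sigma$ of $r$ indices *balanced* if exactly one $a_j$, $j\in\sigma$, lies in each ball. Let $p^\sigma$ be the barycentric coordinates of $y$ with respect to these points, extended by zero. Let $\chi$ be the affine function with $\chi(a_j)=p^\sigma_j$ for $j\in\sigma$.

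As the balls shrink, $\chi$ tends to the constant $1/r$. So we may assume that $\chi\ge1/(2r)$ on the cube and that $|\nabla\chi|\le1$. In particular $p^\sigma\in\Delta_L$.

For $p\in\Delta_L$ put $o=\sum_{j\notin\sigma}p_j$ and $\zeta=|\bar a_p-y|$. The identity

$$\sum_{j\in\sigma}(p_j-p_j^\sigma)(1,a_j)=(0,\bar a_p-y)-\sum_{j\notin\sigma}p_j(1,a_j)$$

gives $\|p-p^\sigma\|_1\le C_1(o+\zeta)$, with $C_1\ge1$ depending only on the balls. Moreover

$$\langle p^\sigma,p-p^\sigma\rangle=\chi(\bar a_p)-\chi(y)-\sum_{j\notin\sigma}p_j\chi(a_j)\le\zeta-\frac o{2r}.$$

Put $\varrho=1/(4rC_1)$. Combining the two bounds,

$$|p^\sigma|^2-|p|^2\ \ge\ \frac or-2\zeta-|p-p^\sigma|^2\ \ge\ \big(4\varrho-\|p-p^\sigma\|_\infty\big)\|p-p^\sigma\|_1-3\zeta .$$

In particular,

$$|p^\sigma|^2-|p|^2\ge\varrho^2-3\zeta\qquad\text{if }\ \varrho/2\le\|p-p^\sigma\|_\infty\le2\varrho . \tag{C.1}$$

*Step 2: the good event.* Put $\eta=\varrho^2/18$, and take $C$ large. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-C/L$. Each ball contains a fixed fraction of the $a_j$, and

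$$|\langle k_i,k_j\rangle-\delta_{ij}|\le\eta\qquad\text{for all }i,j .$$

There are then at least $cL^{m+1}$ balanced sets. For large $C$ we also have $3m/d\le\eta$ and $\beta\ge d/\eta^2$. By (2.4), the function $\frac3dH_\beta(y,\sqrt{d/3}\,k)$ is within $3\eta$ of

$$F(k)=\min_{p\in\Delta_L}\Big\{1-|p|^2+\frac{3\beta}d\,|\bar a_p-y|^2+\beta|k-\bar k_p|^2\Big\}.$$

*Step 3: the wells.* For balanced $\sigma$ let

$$U_\sigma=\Big\{k:\ \max_j|\langle k,k_j\rangle-p_j^\sigma|<\varrho\Big\}.$$

These sets are disjoint, because the nonzero entries of $p^\sigma$ are at least $1/(2r)\ge2\varrho$. The set $U_\sigma$ contains $\bar k_{p^\sigma}$, where $F\le1-|p^\sigma|^2$.

Let $k\in\partial U_\sigma$ and $p\in\Delta_L$. There are two cases.

- If $\zeta>\eta$ or $|k-\bar k_p|>\eta$, the objective is at least $1$. This exceeds $1-|p^\sigma|^2$ by at least $1/r\ge\varrho^2$.
- Otherwise $|\langle k,k_j\rangle-p_j|\le3\eta\le\varrho/2$ for all $j$. Then (C.1) applies, and the objective is at least $1-|p^\sigma|^2+\varrho^2-3\eta$.

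Thus $U_\sigma$ has depth at least $\varrho^2-3\eta$ for $F$, and at least $\varrho^2-9\eta=\varrho^2/2$ for $\frac3dH_\beta$. Since $\varepsilon+t\le2$, the corresponding well of $R_t$ has depth at least $d\varrho^2/24-\log L$. This exceeds $\log L$ when $C$ is large. ∎
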